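# TRANSNORMAL DEPTH: MINIMAX RECOVERY RATES SET BY THE TISSUE OUTLINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The HodgeDepth guarantees for tissue ordering and cumulative-mass coordinates are conditional on the accuracy of estimated directions. We determine how accurately any method can recover these two targets when the layers are exactly parallel, or transnormal. We assume a known planar outline, $N$ uniformly sampled spots, Gaussian noise, and an unknown injective regular $C^1$ expression profile from a known compact family. No bound is placed on the curvature of the layers.

The answer depends on the regularity $\alpha\in[1,2]$ of the outline, from Lipschitz to $C^{1,1}$. In the worst case over outlines, the largest depth gap of a misordered pair has minimax order $(\log N/N)^{(2\alpha-1)/(5\alpha-1)}$. The mass coordinate has a phase transition: its minimax error is $N^{-2/5}$ for $\alpha>6/5$ and $N^{-(5\alpha-2)/(10\alpha-2)}$ for $\alpha<6/5$. The transition comes from the metric entropy of classical solutions of the eikonal equation, which we determine up to a logarithm at the threshold and up to constants elsewhere. The lower bounds hold even for a known profile. The matching estimators are not claimed to be computationally efficient.

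## 1 INTRODUCTION

A layered tissue can be described by a scalar depth $d$ on which mean expression depends (Chitra et al., 2025). HodgeDepth (Anonymous, 2027) estimates the unit normals of the layers and integrates them. This integration is exact when the depth is transnormal, so that $|\nabla d|=1$ after relabeling. Theorem 2 of that paper bounds the depth gap above which all pairs are correctly ordered, and its Theorem 3 bounds the error of the cumulative-mass coordinate. Both take estimation errors as inputs. They leave open *how small the two errors can be, given $N$ noisy spots.*

Transnormality is a strong constraint. The normals of parallel layers form straight rays that cannot cross, so measurements can be pooled along each ray. Pooling fails where the outline cuts the rays short. Inside a small protrusion, the layers can slide without affecting the rest of the tissue. We show that these two effects determine the optimal rates.

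We prove three results under the model of Section 3.

- **Entropy of parallel layers.** The $C^1$ solutions of $|\nabla u|=1$ have $L^2$ entropy of order $\epsilon^{-1/2}$ when $\alpha>6/5$. Below this threshold, the worst-case order is $\epsilon^{-2/(5\alpha-2)}$.
- **Optimal ordering and mass recovery.** We give matching upper and lower bounds for both targets, apart from a factor $\sqrt{\log N}$ for the mass coordinate at $\alpha=6/5$ (Table 1).
- **A limit on direction-based guarantees.** The minimax $L^2$ error for normals is at least of order $N^{-1/5}$. A depth bound linear in that error is therefore polynomially weaker than the optimum.

Table 1: Minimax rates, in the worst case over outlines of the given regularity.

| Outline | Largest misordered gap | Mass-coordinate error |
|---|---|---|
| Lipschitz ($\alpha=1$) | $(\log N/N)^{1/4}$ | $N^{-3/8}$ |
| $C^{1,1/2}$ ($\alpha=3/2$) | $(\log N/N)^{4/13}$ | $N^{-2/5}$ |
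| $C^{1,1}$ ($\alpha=2$) | $(\log N/N)^{1/3}$ | $N^{-2/5}$ |

## 2 RELATED WORK

**Nonlinear index models.** Juditsky et al. (2009) and Schmidt-Hieber (2020) give rates for compositions of smooth functions. For a general planar index with two bounded derivatives, the benchmark error is $N^{-1/3}$; see also Saidi & Kuchibhotla (2026). Our mass-coordinate rates are faster on every Lipschitz outline, without a bound on second derivatives. Wu & Maggioni (2024) obtain one-dimensional rates, plus a geometric approximation term, when the index is the projection onto a curve. Their level sets are flat, whereas ours are curved.

**Entropy under shape and differential constraints.** Planar convex bodies have entropy of order $\epsilon^{-1/2}$ (Bronshtein, 1976). De Lellis & Golse (2005) and Ancona et al. (2016) bound the entropy of solutions of conservation laws and Hamilton–Jacobi equations at a fixed positive time. In that setting no boundary shortens the characteristics. The closest precedent for our transition is Gao & Wellner (2017), who show that the entropy of convex functions depends on the shape of the domain. Like them, we remove boundary layers successively. We know of no earlier boundary-dependent entropy or minimax rate for eikonal solutions.

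**Borrowed tools.** Straight rays and interior $C^{1,1}$ regularity are classical (Caffarelli & Crandall, 2010). The sign rule in Lemma 5 is the smooth case of the kinetic formulation of Jabin et al. (2002). Our estimators adapt the rank criterion of Cavanagh & Sherman (1998) and the multiscale comparisons of Dümbgen & Spokoiny (2001). The passage from depth error to mass error is Lemma 12 of Anonymous (2027).

## 3 LEARNING DEPTH FROM PARALLEL LAYERS

### 3.1 Outlines, depths, and profiles

Write $\rho(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_t=\{x\in\Omega:\rho(x)\ge t\}$. Fix $\alpha\in[1,2]$ and a number $K$ larger than a suitable absolute constant. The class $\mathcal O_\alpha$ consists of the nonempty connected open sets $\Omega\subset B(0,K)\subset\mathbb R^2$ with two properties.

(a) Each boundary point is the origin of orthonormal coordinates in which $\Omega$ agrees with $\{x_2<\phi(x_1)\}$ on the ball of radius $1/K$. Here $\phi$ is Lipschitz, $\phi(0)=0$, and $|\phi'(x_1)|\le K|x_1|^{\alpha-1}$ almost everywhere.

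(b) For every $t>0$, any two points of $\Omega_t$ are joined by a path in $\Omega_{t/K}$.

Every bounded Lipschitz domain ($\alpha=1$) or $C^{1,\alpha-1}$ domain qualifies for some $K$. The transnormal depths, in their unit-speed labeling, form the class

$$\mathcal E(\Omega)=\{u\in C^1(\Omega):|\nabla u|=1\}.$$

Fix $L\ge2K$ and a nonempty compact set $\mathcal P\subset C^1([-L,L];\mathbb R^p)$ of injective profiles with nowhere-vanishing derivative. Let $\mu$ be normalized area on $\Omega$. We observe $(s_i,z_i)$ for $i\le N$, where

$$z_i=m(d(s_i))+\varepsilon_i,\qquad s_i\sim\mu,\qquad \varepsilon_i\sim\mathcal N(0,I_p),\tag{1}$$

and all $s_i,\varepsilon_i$ are independent. The profile $m\in\mathcal P$ and the depth $d\in\mathcal E(\Omega)$, with $|d|\le L$, are unknown. Estimators may use $\Omega$ and $\mathcal P$. Constants $c,C$, including those in $\asymp$, depend only on $\alpha,K,L,\mathcal P$ and the exponent $q$ below.

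### 3.2 Ordering and mass losses

Both losses forgive a global reversal. The largest misordered gap is

$$\operatorname{gap}(\widehat d,d)=\min_{\sigma=\pm1}\ \max\{d(s_i)-d(s_j):\sigma\widehat d(s_i)\le\sigma\widehat d(s_j)\}.$$

The mass coordinate of $u$ is $r_u=F_u\circ u$, where $F_u(t)=\mu\{u\le t\}$. With $\|f\|_{2,N}^2=N^{-1}\sum_if(s_i)^2$, the mass loss is

$$\min\{\|\widehat r-r_d\|_{2,N},\ \|1-\widehat r-r_d\|_{2,N}\}.$$

Let $\mathsf G_N(\Omega)$ and $\mathsf R_N(\Omega)$ be the corresponding minimax expected losses over $(m,d)$.

### 3.3 Two estimators

We first reduce each $z_i$ to a bounded scalar $Y_i$ whose mean is monotone in depth (Appendix A.5).

**Ordering by matched rectangles.** For a closed rectangle $A\subset\Omega$, put

$$Y(A)=\frac1N\sum_iY_i\mathbf 1_A(s_i),\qquad T(A)=C\Big(\sqrt{|A|\log N/N}+\log N/N\Big).$$

Choose $\widehat d\in\mathcal E(\Omega)$ such that, for every $A$ and every rigid motion $\iota$ with $\iota A\subset\Omega$,

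$$\widehat d\circ\iota>\widehat d\ \text{ on }A\quad\Longrightarrow\quad Y(\iota A)\ge Y(A)-2T(A).\tag{2}$$

If there is no such function, return $x_1$.

**Mass by rank covariance.** Given a finite $L^2$ net $\mathcal V\subset\mathcal E(\Omega)$ modulo constants, choose

$$\widehat r\in\operatorname*{arg\,max}_{r\in\{r_v:\,v\in\mathcal V\}}\ \sum_iY_i\,r(s_i).\tag{3}$$

## 4 FROM OUTLINE GEOMETRY TO OPTIMAL RATES

The statements hold for sufficiently small $\epsilon$ and sufficiently large $N$. Section 5 constructs the extremal examples, and Appendix A contains the proofs.

### 4.1 The number of distinguishable depths

Let $H_q(\epsilon,\Omega)$ be the logarithm of the $\epsilon$-covering number of $\mathcal E(\Omega)$ in $L^q(\Omega)$, modulo additive constants.

**Theorem 1** (Entropy of classical eikonal solutions)**.** *Let $1\le q<\infty$ and $\alpha_q=3q/(2q+1)$. Then*

$$\sup_{\Omega\in\mathcal O_\alpha}H_q(\epsilon,\Omega)\asymp
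\begin{cases}\epsilon^{-1/2},&\alpha>\alpha_q,\\ \epsilon^{-1/(2\alpha-1+\alpha/q)},&\alpha<\alpha_q.\end{cases}$$

*At $\alpha=\alpha_q$, the supremum is at most $C\epsilon^{-1/2}\log^{1+1/(2q)}(1/\epsilon)$. Every $\Omega\in\mathcal O_\alpha$ satisfies $H_q(\epsilon,\Omega)\ge c\epsilon^{-1/2}$.*

For $q=2$, the threshold is a $C^{1,1/5}$ outline. Above it, a depth on a planar region has the complexity of a twice-differentiable function of one variable.

### 4.2 Global depth ordering

**Theorem 2** (Minimax ordering resolution)**.** *Under model (1), for every $\alpha\in[1,2]$,*

$$\sup_{\Omega\in\mathcal O_\alpha}\mathsf G_N(\Omega)\asymp\Big(\frac{\log N}{N}\Big)^{\frac{2\alpha-1}{5\alpha-1}}.$$

*Estimator (2) attains the upper bound. The lower bound holds on one domain that does not depend on $N$.*

The upper bound controls the oscillation of $\widehat d-d$ over all of $\Omega$, up to reversal. Physical depth is therefore recovered at the same rate, although the profile is unknown.

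### 4.3 The canonical mass coordinate

**Theorem 3** (Minimax mass recovery)**.** *Under model (1),*

$$\sup_{\Omega\in\mathcal O_\alpha}\mathsf R_N(\Omega)\asymp
\begin{cases}N^{-2/5},&6/5<\alpha\le2,\\ N^{-\frac{5\alpha-2}{10\alpha-2}},&1\le\alpha<6/5.\end{cases}$$

*At $\alpha=6/5$, the supremum is at most $CN^{-2/5}\sqrt{\log N}$. Estimator (3) attains these upper bounds. Every $\Omega\in\mathcal O_\alpha$ satisfies $\mathsf R_N(\Omega)\ge cN^{-2/5}$.*

The family $\mathcal P$ may be a single known profile, or a family whose derivatives share an arbitrarily weak modulus of continuity. The rates are the same in both cases.

**Proposition 4** (Normals are harder than depth)**.** *Under model (1), on every $\Omega\in\mathcal O_\alpha$, every estimated vector field $\widehat n$ satisfies*

$$\sup_{m,d}\ \mathbb E\min_{\sigma=\pm1}\|\sigma\widehat n-\nabla d\|_{L^2(\Omega)}\ge cN^{-1/5}.$$

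With unit weights, Corollary 10 of Anonymous (2027) bounds transnormal depth error by a constant times this direction error. No choice of normal estimator makes that guarantee better than $N^{-1/5}$ on our class. This limits the guarantee, and is not a lower bound on the actual error of HodgeDepth.

## 5 EXTREMAL EXAMPLES

### 5.1 Sliding one strip

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $0<b\le\ell$ and a small absolute constant $\gamma$, set

$$a=\gamma b^2/\ell,\qquad f(y)=a\psi(y/b),\qquad \tau=f'/\sqrt{1-f'^2}.$$

Since $|\tau'|\le C\gamma/\ell$, the map $y\mapsto y+x_1\tau(y)$ is a diffeomorphism whenever $|x_1|\le\ell$. Define a *slip* $W$ on this slab by

$$x_1+W\big(x_1,\,y+x_1\tau(y)\big)=f(y)+x_1\sqrt{1+\tau(y)^2}.$$

Differentiating in $y$ and $x_1$ gives $\nabla(x_1+W)=(\sqrt{1-f'^2},f')(y)$. Thus $x_1+W$ solves the eikonal equation exactly. The slip vanishes for $|x_2|\ge b$ and equals $a$ for $|x_2|\le b/2$. It satisfies $0\le W\le2a$, $|\nabla W|\le C\gamma b/\ell$, and $|\nabla^2W|\le C\gamma/\ell$, with $C$ absolute.

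### 5.2 Strips and teeth

We use $n$ translated slips with disjoint supports, and put $d_\omega=x_1+\sum_k\omega_kW_k$ for $\omega\in\{0,1\}^n$. Write $V$ for the order of the area of one support.

**Strips.** Every $\Omega\in\mathcal O_\alpha$ contains an axis-parallel square of side $c$. Take $\ell=K$ and place the slips in horizontal strips passing through its upper half. Let $Z$ be its lower half. Then

$$a\asymp b^2,\qquad V\asymp b,\qquad n\asymp1/b.\tag{4}$$

**Teeth.** Start from the stadium of points at distance less than one from $[-2,2]\times\{-1\}$. Take disjoint intervals of length $3h$ in $[-1,1]$, with centers $c_k$, and attach the teeth

$$\{0\le x_2<\gamma h^\alpha\psi((x_1-c_k)/h)\}.$$

The added graph has slope at most $C\gamma$, and its derivative has $(\alpha-1)$-Hölder seminorm at most $C\gamma$. The domain is star-shaped with respect to a fixed disk. It therefore belongs to $\mathcal O_\alpha$.

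In tooth $k$, center a slip at $(c_k,2b)$ with $b=\gamma h^\alpha/4$ and $\ell=2h$. It vanishes near the base of the tooth, so it extends by zero to the rest of $\Omega$. Let $Z=[-2,2]\times[-3/2,-1/2]$. Then

$$a\asymp h^{2\alpha-1},\qquad V\asymp h^{1+\alpha},\qquad n\asymp1/h.\tag{5}$$

To obtain one domain for all scales, attach $\lfloor2^j/j^2\rfloor$ teeth with $h=2^{-j}$ for every large $j$. The same regularity bounds hold.

**Common properties.** In both families, $W_k=a$ on an axis-parallel rectangle $A_k$ of area at least $cV$, and all slips vanish on $Z$. The $A_k$ can be chosen to have disjoint vertical translates $A_k'\subset Z$ at distance at least $c$ from the vertical sides of $Z$.

These depths are smooth up to the boundary. They also have connected level sets, as Anonymous (2027) assumes, on the toothed domains and for strips in the unit disk. In a tooth, each nearly vertical level curve descends into the stadium, where the level set is one segment. In the disk, a level curve is a graph $x_1=\chi(x_2)$ with $|\chi|\le2$ and $|\chi''|\le C\gamma$. Hence $\chi^2+x_2^2$ is convex, and the curve meets the disk in one arc.

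## 6 DISCUSSION AND CONCLUSION

For exactly parallel layers, the outline sets the attainable accuracy. One undetected slip spoils a uniform ordering guarantee, so the ordering exponent varies throughout $1\le\alpha\le2$. Mass error averages over the tissue, and teeth dominate it only below $\alpha=6/5$.

The results rely on a known outline, uniform sampling, and an injective profile. The last condition excludes recurrent layers. Third derivatives in our examples grow with $N$, and a fixed bound on them would define a smaller class to which our lower bounds need not apply. The logarithm at the threshold and efficient computation of the estimators remain open.

# A PROOFS AND SUPPORTING RESULTS

Throughout, $u,v\in\mathcal E(\Omega)$, $w=u-v$, $E(t)=\sup_{\Omega_t}|w|$, and $\operatorname{osc}=\sup-\inf$. Since both gradients are unit vectors,

$$\nabla u\cdot\nabla w\ge0,\qquad\nabla v\cdot\nabla w\le0,\qquad(\nabla u+\nabla v)\cdot\nabla w=0.\tag{6}$$

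### A.1 Rays and room

The *ray* of $u$ through $x$ is the maximal segment in $\Omega$ through $x$ parallel to $e=\nabla u(x)$. We say that $u$ has *room* $(\ell,b)$ at $x$ if $x+y_1e+y_2e^\perp\in\Omega$ for all $|y_1|\le\ell$ and $|y_2|\le b$.

**Lemma 5** (Ray geometry)**.** *The gradient is constant on each ray. Distinct rays do not meet, and $\partial_2u$ has constant sign on every horizontal segment in $\Omega$. If $u$ has room $(\ell,b)$ at $x$, then at $x'=x+y_1e+y_2e^\perp$ with $|y_1|\le\ell/2$ and $|y_2|\le b$,*

$$|\nabla u(x')-e|\le2|y_2|/\ell,\qquad|u(x')-u(x)-y_1|\le y_2^2/\ell.\tag{7}$$

**Proof.** An integral curve of $\nabla u$ has unit speed, and $u$ increases along it at unit rate. Since $u$ is 1-Lipschitz on balls in $\Omega$, the curve is straight. This proves constancy on rays, and hence that distinct rays cannot meet. If $\partial_2u$ vanishes at a point of a horizontal segment, the ray there contains the segment. Continuity gives the sign rule.

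The ray through $x'$ has slope at most $2|y_2|/\ell$ relative to $e$, since otherwise it would meet the ray through $x$ inside the rectangle. By continuity, $\nabla u(x')\cdot e>0$. This gives the first bound. Integration in $y_2$ gives the second. □

### A.2 Removing one boundary layer

For $t\le t_0$, with $t_0$ a small constant, set

$$h=t^{1/\alpha},\qquad\theta=t/h\le1,\qquad M=30K.$$

Take the charts from (a) at an $h$-net of $\partial\Omega$ with at most $C/h$ points. On $|x_1|\le5h$, each chart has $|\phi'|\le5K\theta$ and $|\phi|\le25Kt$. Every point of $\Omega\setminus\Omega_t$ has $|x_1|\le2h$ and $|x_2|\le2Kt$ in some chart. In particular,

$$|\Omega\setminus\Omega_t|\le Ct.\tag{8}$$

In each chart, define

$$U=\Omega\cap\big([-3h,3h]\times[-Mt,Mt]\big),\qquad D=[-4h,4h]\times[-(M+1)t,-Mt].$$

Then $D\subset\Omega_t$. Thus $\Omega_{t_0}$ is nonempty, and every point of $\Omega$ is joined to $\Omega_t$ by a segment in $\Omega$ of length at most $Ct$.

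A *column* is a vertical segment from the bottom of $D$ to a point of $\Omega_{t/2}$ with $|x_2|\le Mt$. A column $\Gamma$ has length at most $2Mt$. The bound on $\phi'$ gives

$$\Gamma+\Big[-\frac h{40K},\frac h{40K}\Big]\times\Big[-\frac t4,\frac t4\Big]\subset\Omega.\tag{9}$$

**Lemma 6** (Boundary propagation)**.** *Suppose $E(t)\le t\theta$. Then:*

*(i) $\sup_\Omega|w|\le Ct\theta$.*

*(ii) Every $x\in\Omega_{t/2}$ either satisfies $|w(x)|\le E(t)$ or is the top of a column along which $u$ and $v$ have room $(ch,ct)$ and $|\partial_2u|,|\partial_2v|\le C\theta$.*

**Proof.** *Step 1: small slopes spread along a column.* Given $B\ge1$, put $\kappa=\min\{1/(40K),1/(8B)\}$ and $B^*=3M/\kappa$. We claim that if $f\in\mathcal E(\Omega)$ has $|\partial_2f|\le B\theta$ at one point of a column $\Gamma$, then $|\partial_2f|\le B^*\theta$ on $\Gamma$.

This is trivial if $B\theta>1/2$. Otherwise the ray at that point has slope at most $2B\theta$. It crosses the rectangle $\Gamma+[-\kappa h,\kappa h]\times[-t/4,t/4]\subset\Omega$ from left to right. A ray through $\Gamma$ with slope above $B^*\theta$ would cross this rectangle from top to bottom, and the two rays would meet.

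Also, by the mean value theorem on $\Gamma\cap D$, every column contains a point where

$$|\partial_2w|\le2E(t)/t\le2\theta.\tag{10}$$

*Step 2: steep rays have a common sign.* Let $S$ be the value of $B^*$ for $B=2$, so that $S\ge2M$. Say that $f$ *rises* at a point of $U$ if $\partial_2f>S\theta$ there, and *falls* if $\partial_2f<-S\theta$. In either case its ray is steeper than the boundary. Followed downward, the ray stays in $\Omega$ and crosses $D$ from top to bottom, with horizontal drift at most $h$.

Suppose $f\in\{u,v\}$ rises somewhere and $g\in\{u,v\}$ falls somewhere. The sign rule gives $\partial_2f>0>\partial_2g$ on $D$, so $f-g=\pm w$. The vertical section of $D$ through a point of the rising ray is a column. By (10), it contains a point with $0<\partial_2f\le2\theta$. Step 1 gives $|\partial_2f|\le S\theta$ on the section, a contradiction.

After negating both functions if necessary, we may therefore assume that $\partial_2u,\partial_2v\ge-S\theta$ on $U$.

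*Step 3: proof of (i).* Let $X=\nabla u+\nabla v+(0,4S\theta)$. Step 2 and (6) give, on $U$,

$$|X_1|\le2,\qquad X_2\ge|\partial_2w|+2S\theta,\qquad X\cdot\nabla w=4S\theta\,\partial_2w.$$

Start at $x\in\Omega\setminus\Omega_t$, in a chart with $|x_1|\le2h$ and $|x_2|\le2Kt$, and follow $-X$. The curve descends with slope at least $S\theta$, so it stays in $U$ until it reaches $D$. Along it, $|dw/dx_2|\le4S\theta$. Hence $|w(x)|\le E(t)+8MSt\theta$.

*Step 4: proof of (ii).* We may assume $x\notin\Omega_t$, so that $x\in U$ in some chart. If both functions rise at $x$, follow their two rays down to $D$. The first two relations in (6) give $-E(t)\le w(x)\le E(t)$.

Otherwise one function has vertical derivative at most $S\theta$ in absolute value at $x$. Step 1 bounds it by $S^*\theta$ on the column below $x$. By (10) and Step 1 again, the other vertical derivative is bounded by $(S^*+2)^*\theta$. A rectangle of half-sides $(ch,ct)$ aligned with either gradient then has horizontal extent $O(ch)$ and vertical extent $O(ct)$. For small $c$, (9) places it in $\Omega$. □

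### A.3 Proof of the entropy upper bound

We use the following bound of Kolmogorov & Tikhomirov (1959). For $\epsilon\le1$, the functions on $[-2,2]$ with $f(0)=0$, $|f'|\le1$, and $\operatorname{Lip}(f')\le1$ split into $\exp(C\epsilon^{-1/2})$ sets of uniform diameter at most $\epsilon$.

**Lemma 7** (Coding one chart)**.** *Let $\Lambda\ge1$, $0<t\le h$, $\theta=t/h$, and $0<\eta\le t\theta$. Let $R_u$ be the set of points of $R=[-\Lambda h,\Lambda h]\times[-\Lambda t,\Lambda t]$ where $u$ has room $(h/\Lambda,t/\Lambda)$ and $|\partial_2u|\le\Lambda\theta$. Then $\mathcal E(\Omega)$ splits into at most $\exp(C_\Lambda\sqrt{t\theta/\eta})$ classes with the following property. If $u,v$ share a class and $\Gamma\subset R_u$ is connected, then $\operatorname{osc}_\Gamma w\le\eta$.*

**Proof.** Put $\kappa=1/(100\Lambda)$, $\ell=\kappa h$, and $b=\kappa t$. A *box* is a set $Q=[-\ell,\ell]\times[-b,b]$ in some orthonormal coordinates. Say that $u$ *fits* $Q$ if, in those coordinates, $Q^*=[-\ell,\ell]\times[-3b,3b]$ lies in $\Omega$ and $|\partial_2u|\le\theta\,\partial_1u$ on $Q^*$.

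If $u$ fits, its rays through $\{0\}\times[-2b,2b]$ cross $Q^*$ from left to right without meeting. Their slope $\tau$ is therefore $1/\ell$-Lipschitz on this segment. The trace $f=u(0,\cdot)$ has $f'=\tau/\sqrt{1+\tau^2}$, so $(f(b\,\cdot)-f(0))/(b\theta)$ belongs to the class above.

If $u$ and $v$ both fit, integral curves of $\nabla u+\nabla v$ join every point of $Q$ to that segment inside $Q^*$. By (6), $w$ is constant on these curves. Thus, for $\eta'\le t\theta$, the solutions fitting $Q$ split into $\exp(C\sqrt{t\theta/\eta'})$ classes within which $\operatorname{osc}_Qw\le\eta'$.

Now take the boxes with centers on a grid in $R$ of steps $(\kappa^2h,\kappa^2t)$, and first axes in a $\kappa\theta$-net of the unit vectors $e$ with $|e_2|\le\Lambda\theta$. There are $k=O_\Lambda(1)$ of them.

For $x\in R_u$, choose the nearest center and the axis $e$ nearest to $\nabla u(x)$. The box coordinates of $x$ are bounded by $2\kappa^2h$ and $(\Lambda+1)\kappa^2t$, so $x\in Q$. In the frame of $\nabla u(x)$ centered at $x$, the points of $Q^*$ have $|y_1|\le6\kappa h$ and $|y_2|\le6\kappa t$. Hence $Q^*\subset\Omega$, and (7) gives

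$$|\nabla u-e|\le(12\Lambda+1)\kappa\theta\le\theta/2\quad\text{on }Q^*.$$

So the boxes that $u$ fits cover $R_u$.

Record which boxes $u$ fits, and its class in each with $\eta'=\eta/k$. If $v$ has the same record, the interval $w(\Gamma)$ is covered by at most $k$ sets of diameter at most $\eta/k$. □

**Summing over scales.** Put $t_j=2^{-j}t_0$, $h_j=t_j^{1/\alpha}$, and $a_j=t_j^2/h_j=h_j^{2\alpha-1}$. Fix $\nu>0$, and for small $\eta$ set $\eta_j=\eta t_j^{-\nu}$. Choose $C_1$ so that $\eta_0+\sum_{i<j}\eta_i\le C_1\eta_j$ for all $j$. Let $J$ be the largest index with $C_1\eta_J\le a_J$. Then $\eta_J\asymp a_J$.

Apply Lemma 7, with a large constant $\Lambda$ and tolerance $\eta_j$, in every chart of scale $t_j$ for $j<J$. Apply it once more with $h=t=1$ and tolerance $\eta_0$, taking $\Lambda$ so large that $\Omega_{t_0/K}\subset R_u$. The logarithm of the number of classes in the common refinement is at most

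$$C\sum_{j\le J}h_j^{-1}\sqrt{a_j/\eta_j}=C\eta^{-1/2}\sum_{j\le J}t_j^{(\nu-\nu_*)/2},\qquad\nu_*=3/\alpha-2.\tag{11}$$

Let $u,v$ share a class, and add a constant so that $w$ vanishes somewhere in $\Omega_{t_0}$. Property (b) gives $E(t_0)\le\eta_0$. Inductively, Lemmas 6(ii) and 7 give $E(t_{j+1})\le E(t_j)+\eta_j$ for $j<J$, and hence $E(t_j)\le C_1\eta_j\le a_j$ for $j\le J$. Lemma 6(i) at scale $t_J$ then yields

$$|w(x)|\le C\eta\max\{\rho(x),t_J\}^{-\nu}.\tag{12}$$

We integrate (12) using (8). Note that $\alpha>\alpha_q$ exactly when $\nu_*<1/q$.

- If $\alpha>\alpha_q$, choose $\max(\nu_*,0)<\nu<1/q$. Then $\|w\|_q\le C\eta$, and (11) is $O(\eta^{-1/2})$.
- If $\alpha<\alpha_q$, choose $1/q<\nu<\nu_*$. Then $\|w\|_q\le Ca_Jt_J^{1/q}=Ch_J^{2\alpha-1+\alpha/q}$, and (11) is $O(1/h_J)$.
- If $\alpha=\alpha_q$, choose $\nu=1/q$. Then $\|w\|_q\le C\eta J^{1/q}$, and (11) is $O(\eta^{-1/2}J)$, where $J\asymp\log(1/\eta)$.

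These give the upper bounds in Theorem 1. □

### A.4 Stability from matched rectangles

An *inversion* of $(u,v)$ consists of a closed rectangle $A\subset\Omega$, a rigid motion with $\iota A\subset\Omega$, and a number $\delta\in(0,1]$ such that

$$v\circ\iota>v\quad\text{and}\quad u\circ\iota\le u-\delta\qquad\text{on }A.$$

Its *strength* is $|A|\delta^2$.

**Lemma 8** (Local stability)**.** *Suppose every inversion has strength at most $\lambda$, where $0<\lambda\le cb^5/\ell$ and $0<b\le\ell\le1$. If $u$ and $v$ have room $(\ell,b)$ along a segment $\Gamma$, then*

$$\operatorname{osc}_\Gamma w\le C(1+|\Gamma|/\ell)\,\lambda^{2/5}\ell^{-3/5}.$$

**Proof.** *Step 1: translations control gradients.* At $x\in\Gamma$, suppose $\zeta=|\nabla w(x)|/2>0$. There are orthonormal vectors $e,e'$ with

$$\nabla u(x)=\sqrt{1-\zeta^2}\,e+\zeta e',\qquad\nabla v(x)=\sqrt{1-\zeta^2}\,e-\zeta e'.$$

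Put $k=\min(\zeta\ell,b)/20$. The points $x+y_1e+y_2e'$ with $|y_1|\le k/\zeta$ and $|y_2|\le k$ lie within $\ell/10$ of $x$ and within $2k$ of both rays. By (7), each function differs there from its linearization at $x$ by at most $4k^2/\ell\le k\zeta/5$.

Translate the half $y_2\ge0$ by $-ke'$. This increases $v$ and decreases $u$, each by at least $k\zeta/2$. It is an inversion of strength $k^4\zeta/2$, so $\zeta\min(\zeta\ell,b)^4\le C\lambda$. The hypothesis on $\lambda$ excludes $\zeta\ell\ge b$. Taking $C_2\ge2$ large and then $c$ small, we obtain

$$|\nabla w|\le\zeta_0:=C_2(\lambda/\ell^4)^{1/5}\le b/(10\ell)\quad\text{on }\Gamma.$$

*Step 2: rigid motions control values.* Put $\delta=\zeta_0^2\ell$. For $x\in\Gamma$, define $\Phi_x(y)=x+y_1\nabla v(x)+y_2\nabla v(x)^\perp$. If $|y_1|\le\ell/3$ and $|y_2|\le\zeta_0\ell$, then

$$|v(\Phi_x(y))-v(x)-y_1|\le\delta,\qquad|u(\Phi_x(y))-u(x)-y_1|\le6\delta.\tag{13}$$

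The first bound is (7). For the second, the linear term $\nabla u(x)\cdot(\Phi_x(y)-x)$ differs from $y_1$ by at most $|y_1|\zeta_0^2/2+|y_2|\zeta_0\le2\delta$. The point lies within $\ell/2$ of $x$ and within $2\zeta_0\ell$ of the ray of $u$, so (7) adds at most $4\delta$.

Suppose $x,x'\in\Gamma$ satisfy $|x-x'|\le\ell/10$ and $w(x)-w(x')>16\delta$. Put $\Delta=v(x)-v(x')+3\delta$, so that $|\Delta|<\ell/6$. Define

$$A=\Phi_x\{|y_1|\le\ell/6,\ |y_2|\le\zeta_0\ell\},\qquad\iota\,\Phi_x(y)=\Phi_{x'}(y_1+\Delta,y_2).$$

By (13), on $A$ we have $v\circ\iota-v\ge\delta$ and $u\circ\iota-u\le w(x')-w(x)+15\delta<-\delta$. This inversion has strength $\frac23\zeta_0^5\ell^4=\frac23C_2^5\lambda>\lambda$, a contradiction. Subdividing $\Gamma$ into pieces of length at most $\ell/10$ finishes the proof. □

**Proposition 9** (Global stability)**.** *If every inversion has strength at most $\lambda\in(0,c]$, then*

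$$\operatorname{osc}_\Omega w\le C\lambda^{(2\alpha-1)/(5\alpha-1)}.$$

**Proof.** Cover $\Omega_{t_0/K}$ by boundedly many disks centered in it, of radius $t_0/(2K)$. Lemma 8 bounds the oscillation on each disk by $C\lambda^{2/5}$. By (b), after adding a constant, $E(t_0)\le C\lambda^{2/5}$.

Let $J$ be the largest index with $\lambda\le c_1h_J^{5\alpha-1}$, for a small constant $c_1$. For $j\le J$, Lemma 8 applies with room $(ch_j,ct_j)$, because $t_j^5/h_j=h_j^{5\alpha-1}$. As long as $E(t_j)\le a_j$, Lemma 6(ii) therefore gives

$$E(t_{j+1})\le E(t_j)+C\lambda^{2/5}h_j^{-3/5}.$$

The increments grow geometrically, so $E(t_j)\le C\lambda^{2/5}h_j^{-3/5}\le Cc_1^{2/5}a_j$, with $C$ independent of $c_1$. For small $c_1$, this closes the induction through $J$. Lemma 6(i) gives $\sup_\Omega|w|\le Ch_J^{2\alpha-1}$, which is the claimed bound. □

### A.5 Learning a scalar marker

Call a function $\pi:\mathbb R^p\to\mathbb R$ *valid* if $g(t)=\mathbb E\,\pi(m(t)+\varepsilon)$ satisfies $c\le|g'|\le C$ on $d(\Omega)$.

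**Lemma 10** (Marker selection)**.** *There is a fixed finite set $\Pi$ of bounded functions, and a data-driven choice $\widehat\pi\in\Pi$ that is valid with probability at least $1-Ce^{-cN}$.*

**Proof.** The interval $d(\Omega)$ has length at least $t_0$, as a ray through $\Omega_{t_0}$ shows. The pairs $(m,I)$, with $m\in\mathcal P$ and $I\subset[-L,L]$ a closed interval of length at least $t_0$, form a compact set. So do the arcs $m(I)$ in the Hausdorff metric.

Each arc $\Gamma=m(I)$ is embedded, so $m^{-1}$ extends from it to a $C^1$ function on $\mathbb R^p$. Approximation in $C^1$ gives a real trigonometric polynomial $P$ whose tangential derivative never vanishes on $\Gamma$. Multiplying the coefficient of $e^{i\xi\cdot z}$ by $e^{|\xi|^2/2}$ gives a bounded $\pi$ with $\mathbb E\,\pi(z+\varepsilon)=P(z)$.

There is $\epsilon_\Gamma>0$ such that $|(P\circ\widetilde m)'|\ge\epsilon_\Gamma$ on $\widetilde I$ whenever $\widetilde m(\widetilde I)$ is within $3\epsilon_\Gamma$ of $\Gamma$. Otherwise compactness would produce a regular parametrization of $\Gamma$ along which $P$ has a zero derivative. Finitely many balls of radii $\epsilon_\Gamma$ cover the set of arcs. Let $\Pi$ contain the functions attached to their centers.

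For a small constant $t$, average the $z_i$ over each grid square of side $t/2$ contained in $\Omega$. Every point of $\Omega$ is joined to such a square by a segment in $\Omega$ of length at most $Ct$. With probability at least $1-Ce^{-cN}$, the set of averages is therefore within $Ct$ of the true arc. Take $Ct$ below all the finitely many radii, and select a center $\Gamma$ within $2\epsilon_\Gamma$ of the set of averages. Such a center exists, and its function is valid. □

Both losses are bounded. The risk with $\widehat\pi$ is thus at most $Ce^{-cN}$ plus the sum of the risks with the fixed valid members of $\Pi$. It suffices to treat $Y_i=\pi(z_i)$ for one valid $\pi$. Reversing $d$ if necessary and extending $g$ linearly, we have

$$|Y_i|\le C,\qquad\mathbb E[Y_i\mid s_i]=g(d(s_i)),\qquad c\le g'\le C\ \text{ on }\mathbb R.\tag{14}$$

### A.6 Proof of the ordering upper bound

Every rectangle in $\Omega$ lies between two sets from a fixed family of size $N^{C}$ whose areas differ by at most $1/N$. Apply Bernstein's inequality to the sums over these sets and to the numbers of spots in their differences. With probability at least $1-1/N$, this gives

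$$|Y(A)-\mathbb EY(A)|\le T(A)\quad\text{for all rectangles }A\subset\Omega.$$

On this event $d$ satisfies (2), since $g$ is increasing and rigid motions preserve area. Let $\widehat d$ be any solution of (2). For an inversion of $(d,\widehat d)$, (14) and (2) give

$$c\delta|A|\le\mathbb EY(A)-\mathbb EY(\iota A)\le4T(A).$$

As $\delta\le1$, its strength is at most $C\log N/N$. Now apply Proposition 9 and the inequality $\operatorname{gap}(\widehat d,d)\le\operatorname{osc}_\Omega(d-\widehat d)$. The exceptional event contributes $O(1/N)$ to the risk. □

### A.7 Proof of the mass upper bound

Here $\|\cdot\|$ is the $L^2(\mu)$ norm.

**Lemma 11** (Uniform mass stability)**.** *Every $F_u$ with $u\in\mathcal E(\Omega)$ is $C$-Lipschitz. Consequently $\|r_u-r_v\|\le C\|u-v\|$.*

**Proof.** Parametrize the components of a level set $\Sigma$ by arclength $y\mapsto x(y)$. The gradient is locally Lipschitz by (7), and $(\nabla u\circ x)'=kx'$ almost everywhere for a scalar $k$. The map $(y,s)\mapsto x(y)+s\nabla u(x(y))$, restricted to the rays, is injective and has Jacobian $|1+sk|$.

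For $x(y)\in\Omega_t$, choose a half-ray on which $sk\ge0$. Its last piece of length $t$ lies in $\Omega\setminus\Omega_t$. The area formula and (8) give $t\,\mathcal H^1(\Sigma\cap\Omega_t)\le Ct$. Letting $t\to0$ bounds the length of $\Sigma$, and the coarea formula proves the first claim.

For the second, put $\widetilde v=F_u^{-1}(r_v)$. Optimality of monotone coupling gives $\|\widetilde v-v\|\le\|u-v\|$. Hence $\|r_u-r_v\|\le C\|u-\widetilde v\|\le2C\|u-v\|$. □

For $r$ uniformly distributed on $[0,1]$ under $\mu$, define $\mathcal L(r)=\int g(d)(r_d-r)\,d\mu$. Let $\Psi'=g\circ F_d^{-1}$. By (14) and Lemma 11, $\Psi$ is strongly convex. Since $\int\Psi(r)\,d\mu=\int\Psi(r_d)\,d\mu$,

$$\mathcal L(r)=\int\big[\Psi(r)-\Psi(r_d)-\Psi'(r_d)(r-r_d)\big]\,d\mu\ge c\|r-r_d\|^2.\tag{15}$$

Let $\mathcal V$ be a smallest $\epsilon$-net. After a constant shift, some $v\in\mathcal V$ has $\|v-d\|\le C\epsilon$. Inequality (15), with $v$ in the role of $d$, gives $\int g(v)(r_v-r_d)\,d\mu\ge0$. Therefore

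$$\mathcal L(r_v)\le\int(g(d)-g(v))(r_d-r_v)\,d\mu\le C\epsilon^2.\tag{16}$$

For $y>0$, put $\xi=(\log|\mathcal V|+y)/N$. By Bernstein's inequality, with probability at least $1-Ce^{-y}$, every candidate $r$ in (3) satisfies

$$\Big|\frac1N\sum_iY_i(r_d-r)(s_i)-\mathcal L(r)\Big|\le C\big(\|r-r_d\|\sqrt\xi+\xi\big),\qquad\|r-r_d\|_{2,N}^2\le2\|r-r_d\|^2+C\xi.$$

Comparing $\widehat r$ with $r_v$ and using (15) and (16) gives $\|\widehat r-r_d\|_{2,N}^2\le C(\epsilon^2+\xi)$. Integration over $y$ yields

$$\mathsf R_N(\Omega)\le C\Big(\epsilon+\sqrt{(1+H_2(\epsilon,\Omega))/N}\Big).$$

Insert Theorem 1 with $q=2$ and balance the two terms. This gives all three upper bounds in Theorem 3. □

### A.8 Proofs of the lower bounds

We use two standard facts (Tsybakov, 2009, Chapter 2). For $n\ge8$, there is a code of at least $2^{n/8}$ words in $\{0,1\}^n$ with pairwise Hamming distance at least $n/8$. By Fano's inequality, among $k\ge16$ laws with pairwise Kullback–Leibler divergence at most $\frac14\log k$, every test errs with probability at least $1/2$ under some law.

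Fix any $m\in\mathcal P$ and either family from Section 5. The laws of the data satisfy

$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})=\frac N2\int|m(d_\omega)-m(d_{\omega'})|^2\,d\mu\le CNa^2V\,|\omega-\omega'|_1.\tag{17}$$

**Separation and entropy.** Write $r_\omega=r_{d_\omega}$. Suppose $\omega_k=1$ and $\omega'_k=0$. Let $x\in A_k$ and let $x'\in A_k'$ be its vertical translate. The depth $d_{\omega'}$ agrees at these points, whereas $d_\omega(x)-d_\omega(x')=a$. The region between these two levels of $d_\omega$ contains a vertical slice of $Z$ of width $a$, so $r_\omega(x)-r_\omega(x')\ge ca$. Integrating over the disjoint pairs $(A_k,A_k')$ shows that distinct codewords satisfy

$$\inf_{\beta\in\mathbb R}\|d_\omega-d_{\omega'}-\beta\|_q\ge ca(nV)^{1/q},\qquad\|r_\omega-r_{\omega'}\|\ge ca\sqrt{nV}.\tag{18}$$

The code has logarithmic size at least $cn$. Substituting (4) and (5) in the first inequality proves the lower bounds in Theorem 1.

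**Mass recovery.** Choose $b$ or $h$ so that $Na^2V$ is a sufficiently small constant. By (17), Fano's inequality applies to the code.

Lemma 11 and $|d_\omega-d_{\omega'}|\le2a$ give $|r_\omega-r_{\omega'}|\le Ca$. By the multiplicative Chernoff bound, the second inequality in (18) also holds in $\|\cdot\|_{2,N}$ for all pairs of codewords, with a smaller constant. The failure probability is at most $4^n\exp(-cNnV)$, which tends to zero because $NV\asymp a^{-2}\to\infty$.

All $r_\omega$ are within $Ca$ of one uniformly distributed function. So $\|r_\omega-(1-r_{\omega'})\|_{2,N}\ge1/4$ for all pairs, with probability tending to one.

On these events, an estimate with mass loss below $ca\sqrt{nV}$ identifies the codeword. The minimax risk is therefore at least $ca\sqrt{nV}$. For strips, $Nb^5\asymp1$, and this bound has order $b^2\asymp N^{-2/5}$. For teeth, $Nh^{5\alpha-1}\asymp1$, and it has order $h^{(5\alpha-2)/2}\asymp N^{-(5\alpha-2)/(10\alpha-2)}$. This completes Theorem 3.

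**Normals.** In the same strip family, $\int_\Omega|\partial_2W_k|^2\ge ca^2/b\ge cb^3$. The gradients of distinct codewords are thus separated by $cb\asymp N^{-1/5}$ in $L^2$. They are all uniformly close to $(1,0)$, so reversal does not reduce the separation. Fano's inequality proves Proposition 4.

**Ordering.** Use the fixed domain with teeth at every scale. Let $h$ be the largest dyadic number with $Nh^{5\alpha-1}\le c_2\log N$, for a small constant $c_2$. Consider the $n$ hypotheses $d^{(k)}=x_1+W_k$ at this scale. Since $\log n\asymp\log N$, (17) shows that Fano's inequality applies.

Both $NV$ and $Na$ grow at least as a power of $N$. With probability tending to one, every $A_k$ contains a spot, and so does each slice in a division of $Z$ into equal vertical slices of width between $a/16$ and $a/8$. For each $k$ there are then spots $s\in A_k$ and $s'\in Z$ whose first coordinates satisfy

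$$a/3<s'_1-s_1<2a/3.$$

Under $d^{(k)}$, the spot $s$ is deeper than $s'$ by more than $a/3$. Under every other hypothesis, $s'$ is deeper than $s$ by more than $a/3$.

Two spots in $Z$ with horizontal separation at least one fix the orientation of any estimate with gap at most $a/3$, in the same way under all hypotheses. An estimate can therefore have gap at most $a/3$ under at most one hypothesis. By Fano's inequality, the minimax risk is at least

$$ca\asymp(\log N/N)^{(2\alpha-1)/(5\alpha-1)}.$$

This completes Theorem 2. □
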